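# Attainable Reconstruction Errors in Signal Denoising and Best Basis Selection With Unknown Gaussian Noise Variance

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal from one of several arbitrary classes is observed in white Gaussian noise whose variance is unknown and may be impossible to estimate. Given continuous curves that bound the known-variance minimax errors of finitely many classes, we determine exactly which mean-square errors can be guaranteed without the variance as the data length grows. The answer is a scalar inequality. One method achieves it for all classes with the given curves, and for some such classes it is necessary. For any single class, placed in one of subexponentially many orthonormal bases, the variance is not needed over the range of noise levels at which the minimax error is at most $(\sqrt5-1)/2$ of the variance. This threshold is sharp. The comparison allows a vanishing additive error and a vanishing increase of the variance.**

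**A second result applies to each library individually, and also to colored noise. If the noise covariance lies in a $K$-dimensional affine family, confidence bounds on the reconstruction error can be met for the whole family once they can be met for every $K+1$ of its members. The losses are a small margin in noise level and error and, for fixed $K$, a polynomial loss in the failure probability. The number $K+1$ cannot be reduced.**

***Index Terms*—Adaptation, best basis, minimax error, signal denoising, unknown noise variance.**

## I. Introduction

ALMOST every method for removing Gaussian noise from a signal is tuned by the noise variance. When the signal has few significant coefficients, the variance can be read from the remaining ones. When the signal occupies a fixed fraction of the dimensions, part of it may be indistinguishable from noise. The variance then has no consistent estimate, and it is not clear how well the signal can be recovered.

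Beheshti and Dahleh [1] draw attention to these unsmooth signals. They point out that the usual median estimate of the noise level [2] is unreliable for them. They propose choosing the subspace, the basis, and the variance together, by minimizing a validated description length of the noiseless data. The joint choice is supported by simulation. Their proposal raises the question studied here: which reconstruction errors can any joint procedure achieve?

Existing general guarantees with unknown variance hold up to constant factors. This is the case for penalized subspace selection [3] and for the variance-free estimator of Neykov [4], which attains the minimax rate on every bounded convex set. Asymptotic minimaxity has been studied for sparse vectors [5]. Verzelen [6] shows that simultaneous adaptation to sparsity and variance is impossible in ultra-high-dimensional regression. Shen [7] finds the rates for estimating the noise level when the law of the signal is known.

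A different approach removes the variance from the criterion. Li [8] relates generalized cross-validation to linear estimates with zero trace. Tachella, Davies, and Jacques [9] consider nonlinear denoisers with zero expected divergence. For a given signal law with Bayes error $R$ at variance $v$, they show that the best such denoiser has error $R/(1-R/v)$. This is the closest earlier work, and the same quantity is central below.

In this paper, no structure is assumed of the signal classes. We first construct, from one observation, an estimate that attains $R/(1-R/v)$ with $R$ the minimax error, and whose error is nearly orthogonal to the noise. What remains is the choice of one scalar gain. We prove that the resulting family of denoisers achieves every asymptotic guarantee that can be deduced from the known-variance errors. A particular library may allow more than its error curves imply. For confidence bounds, we show that this finer question is decided by pairs of variances, and by $K+1$ covariances when the noise has $K$ unknown parameters.

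Section II states the problem, and Section III introduces the equivalent power of a class. Section IV gives the method, and Section V proves its optimality. Section VI treats best basis search. Section VII contains the reduction to $K+1$ covariances. The lemmas are proved in the appendices.

## II. Denoising Problem and Signal Libraries

The observed data of length $N$ is

$$y=\theta+w,\qquad w\sim\mathcal N(0,\Sigma). \tag{1}$$

Except in Sections IV-A and VII, the noise is white: $\Sigma=vI$. Inner products are normalized, so that $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$ and $\|a\|^2=\langle a,a\rangle$. As in [1], an estimate $\hat\theta$ has *reconstruction error* $\|\hat\theta-\theta\|^2$ and *data error* $\|y-\hat\theta\|^2$.

A *denoiser* is a measurable, possibly randomized, function of $y$ alone. Averaging over the randomization never increases its mean-square error.

A *library* is a collection of nonempty sets $\Theta_1,\dots,\Theta_M\subset\mathbb R^N$. For example, each set may consist of the signals with a given number of nonzero coefficients in a given basis. With the class and the variance known, the best guarantee is

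$$R_m(v)=\inf_{\hat\theta}\sup_{\theta\in\Theta_m}\mathrm E\|\hat\theta-\theta\|^2\le v. \tag{2}$$

The problem is to decide for which targets $B_m(v)$ one denoiser has error at most $B_m(v)$ on $\Theta_m$ at variance $v$, for all $m$ and $v$ together.

## III. Equivalent Signal Power

The Wiener filter for a white signal of power $p$ has error

$$W(v,p)=\frac{vp}{v+p}.$$

This function is nondecreasing, concave, and 1-Lipschitz in each argument. The same filter has error at most $W(v,p)$ on the ball $\|\theta\|^2\le p$. Define the *equivalent power* $P_m(v)\in[0,\infty]$ of $\Theta_m$ by

$$R_m(v)=W(v,P_m(v)),\qquad\text{that is,}\qquad P_m(v)=\frac{R_m(v)}{1-R_m(v)/v}. \tag{3}$$

*Lemma 1:* For every class, $P_m(v)$ is nondecreasing in $v$.

*Proof:* In Appendix A. ♢

This is a minimax counterpart of the single-crossing property of the Bayes error [10].

Suppose that signal and noise are orthogonal, with powers $T-v$ and $v$. Multiplying their sum by a gain $\beta$ gives the error

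$$\ell_v(\beta,T)=\beta^2v+(1-\beta)^2(T-v). \tag{4}$$

The total power $T$ is observable, but its division into signal and noise is not. The next two sections reduce the general problem to this situation.

## IV. New Denoising Method

### A. Two Copies of the Data

Draw $z\sim\mathcal N(0,I)$, fix $0<s\le1$, and put

$$y_1=y+\sqrt s\,z,\qquad y_\Sigma=y-\Sigma z/\sqrt s. \tag{5}$$

The noises $n_1=y_1-\theta$ and $n_2=y_\Sigma-\theta$ are jointly Gaussian and uncorrelated, and hence independent. Their covariances are $\Sigma+sI$ and $\Sigma+\Sigma^2/s$. If $\Sigma\preceq I$, the latter is at most $(2/s)I$.

This splitting is standard when $\Sigma$ is known [11]. Here $y_\Sigma$ is unavailable. For white noise, however, consider the hyperplane

$$H=\{x:\langle x-y,z\rangle=0\}.$$

For $x\in H$, we have $\|x-y_{vI}\|^2=\|x-y\|^2+v^2\|z\|^2/s$. Thus the data error ranks the points of $H$ exactly as the unavailable copy would, whatever the variance is.

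### B. List of Candidates

Fix an accuracy $0<\epsilon<1$. Let $s=\epsilon/2$ and $s/N\le\xi\le s/4$. For each $m$ and each multiple $u$ of $s/N$ in $[s,2]$, choose a nonrandomized denoiser $\delta_{m,u}$ whose error on $\Theta_m$ at variance $u+\xi$ is at most $R_m(u+\xi)+\xi$.

Draw independent standard Gaussian vectors $z_i$, for $i\le\lceil N(3N/\xi)^{5/\xi}\rceil$. Let $t_1,\dots,t_J$ be the list of all the vectors

$$\delta_{m,u}\bigl(y_1+\sqrt\xi\,z_i\bigr). \tag{6}$$

*Lemma 2:* Let $\theta\in\Theta_m$, $0<v\le1$, and $P=P_m(v+\epsilon)<\infty$. With probability at least $1-4/N$, some candidate satisfies

$$\|t_j-\theta\|^2\le W(v+s,P)+4\xi. \tag{7}$$

*Proof:* In Appendix B. ♢

### C. Center and Gain

For each $j$ with $\langle y_1-t_j,z\rangle\ne0$, let $c_j$ be the point where the line through $y_1$ and $t_j$ meets $H$. The *center* $c$ is the $c_j$ with the smallest data error. If there is no such $j$, put $c=y$.

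*Lemma 3:* Let $\eta=\epsilon/8$. There are positive constants $\xi$, $c_\epsilon$, and $C_\epsilon$, depending only on $\epsilon$, with the following property. Suppose that $\log(2MN)\le c_\epsilon N$, $\theta\in\Theta_m$, $0<v\le1$, and $P=P_m(v+\epsilon)\le1/\epsilon$. Then, with probability at least $1-C_\epsilon/N$,

$$\|c-\theta\|^2\le P+\eta,\qquad|\langle c-\theta,w\rangle|\le\eta,\qquad\bigl|\|w\|^2-v\bigr|\le\eta. \tag{8}$$

*Proof:* In Appendix C. ♢

Let $\hat T$ be the smallest multiple of $\eta$ that is at least $\|y-c\|^2+3\eta$. Given any gain function $\beta:(0,\infty)\to[0,1]$, the estimate is

$$\hat\theta=\begin{cases}c+\beta(\hat T)(y-c),&\text{if }\hat T\le1+1/\epsilon\\ y,&\text{otherwise.}\end{cases} \tag{9}$$

*Theorem 1:* For each $0<\epsilon<1$ there is $c_\epsilon>0$ such that the following holds for every library with $\log(2MN)\le c_\epsilon N$. Put $p_m(v)=P_m(v+\epsilon)+\epsilon$. Whenever $0<v\le1$ and $p_m(v)\le1/\epsilon$, the denoiser (9) satisfies

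$$\sup_{\theta\in\Theta_m}\mathrm E\|\hat\theta-\theta\|^2\le\sup_{v\le T\le v+p_m(v)}\ell_v(\beta(T),T)+\epsilon. \tag{10}$$

*Proof:* Write $f=c-\theta$. On the event (8), $\|y-c\|^2=\|w-f\|^2$ is within $3\eta$ of $v+\|f\|^2$. Therefore,

$$v+\|f\|^2\le\hat T\le v+\|f\|^2+7\eta\le v+p_m(v).$$

The first case of (9) then applies. With $\beta=\beta(\hat T)$,

$$\|\hat\theta-\theta\|^2=\|\beta w+(1-\beta)f\|^2\le\ell_v(\beta,\hat T)+\eta.$$

We always have $\|\hat\theta-y\|^2\le1+1/\epsilon$. By the Cauchy–Schwarz inequality, the complement of (8) therefore contributes $O(N^{-1/2})$ to the expected error, with a constant depending only on $\epsilon$. Reducing $c_\epsilon$ forces $N$ to be large and makes this contribution at most $\epsilon/2$. ♢

The restriction $v\le1$ fixes the unit of measurement. For fixed $\epsilon$, the method makes polynomially many calls per class to known-variance denoisers.

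## V. Attainable Reconstruction Errors

We now let $N$ grow with $M$ fixed. Let $\bar P_1,\dots,\bar P_M:(0,\infty)\to[0,\infty)$ be continuous and nondecreasing. A sequence of libraries *obeys* these curves if its equivalent powers satisfy

$$\limsup_{N\to\infty}P_{m,N}(v)\le\bar P_m(v)\quad\text{for all }m,v.$$

*Theorem 2:* Let $B_1,\dots,B_M:(0,\infty)\to[0,\infty]$ be upper semicontinuous. The following are equivalent.

(a) For every sequence of libraries obeying the curves, there are denoisers such that, for all $m$ and $v$,

$$\limsup_{N\to\infty}\sup_{\theta\in\Theta_{m,N}}\mathrm E\|\hat\theta_N-\theta\|^2\le B_m(v).$$

(b) For every $T>0$ there is $\beta\in[0,1]$ such that

$$\beta^2v+(1-\beta)^2(T-v)\le B_m(v)\quad\text{for all }(m,v)\text{ with }v\le T\le v+\bar P_m(v). \tag{11}$$

The converse uses codebooks that can be decoded below a given noise level and resemble Gaussian signals at that level. The construction combines random coding with soft covering [12]. The corresponding jump in the Bayes error of good codes is described in [13], and related point clouds are used in [7].

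*Lemma 4:* Let $a>0$, $p\ge0$, and $T=a+p$. There are finite sets $\mathcal C_N(a,p)\subset\mathbb R^N$ with the following properties.

1) Every element satisfies $\bigl|\|\theta\|^2-p\bigr|\le N^{-1/4}$.

2) The minimax error tends to zero at every variance $v<a$.

3) Let $\theta$ be uniform on $\mathcal C_N(a,p)$, let $y$ have noise variance $a$, and let $y'\sim\mathcal N(0,TI)$. For any uniformly bounded sequence of measurable maps $\delta_N$,

$$\mathrm E\|\delta_N(y)-\theta\|^2=\mathrm E\|\delta_N(y')\|^2-\frac{2p}{T}\,\mathrm E\langle\delta_N(y'),y'\rangle+p+o(1). \tag{12}$$

*Proof:* In Appendix D. ♢

*Proof of Theorem 2:* Assume (b), and let $\beta(T)$ satisfy (11). Apply Theorem 1 with $\epsilon_N\to0$ slowly, measuring variances in units of $\epsilon_N^{-1/2}$. In the original units, the additive error is $\sqrt{\epsilon_N}$ and

$$p_m(v)=P_{m,N}(v+\sqrt{\epsilon_N})+\sqrt{\epsilon_N}.$$

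Fix $(m,v)$. Lemma 1 and the continuity of $\bar P_m$ give $p_m(v)\le\bar P_m(v)+\omega_N$ with $0\le\omega_N\to0$. In particular, Theorem 1 covers this pair for large $N$.

For $T$ in the range of (10), put $v'=\min(T,v+\omega_N)$. Then $v'\le T\le v'+\bar P_m(v')$. Since $\ell_v$ is 1-Lipschitz in $v$,

$$\ell_v(\beta(T),T)\le B_m(v')+\omega_N.$$

Upper semicontinuity now gives (a).

Conversely, suppose that (b) fails at $T$. For the pairs in (11) with $B_m(v)<\infty$, the sets $\{\beta\in\mathbb R:\ell_v(\beta,T)\le B_m(v)\}$ are compact intervals, possibly empty. They have no common point, because clipping $\beta$ to $[0,1]$ does not increase (4). Hence two of them have empty intersection. Let these correspond to $(m_1,v_1)$ and $(m_2,v_2)$, where $v_1\le v_2$ and the pairs may coincide.

Let $\Theta_{m,N}$ be the union of the codebooks $\mathcal C_N(v_i,T-v_i)$ with $m_i=m$, or $\{0\}$ if there are none. This library obeys the curves. To see this, let $a$ be the smallest $v_i$ assigned to class $m$.

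- For $v\ge a$, the class lies in a ball of power $T-a+o(1)$, and $T-a\le\bar P_m(a)\le\bar P_m(v)$. The Wiener filter suffices.
- For $v<a$, each codebook in the class has vanishing minimax error. So does their union, by Theorem 1 with $\beta\equiv0$, after rescaling.

Suppose that (a) holds for this library. We may take the denoisers to be nonrandomized and project them on the ball $\|x\|^2\le T+1$. Put $\beta_N=\mathrm E\langle\hat\theta_N(y'),y'\rangle/T$, a bounded sequence. By the Cauchy–Schwarz inequality, $\mathrm E\|\hat\theta_N(y')\|^2\ge\beta_N^2T$. By (12), the worst error on the $i$th codebook at variance $v_i$ is at least

$$\beta_N^2T-2\beta_N(T-v_i)+(T-v_i)-o(1)=\ell_{v_i}(\beta_N,T)-o(1). \tag{13}$$

Any limit point of $\beta_N$ lies in both intervals, which is a contradiction. ♢

## VI. Unknown Noise Variance and Best Basis Search

### A. One Class in an Unknown Basis

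Let $\rho_*=(\sqrt5-1)/2\approx0.618$. For $0<\rho<1$, define

$$\kappa(\rho)=\begin{cases}1,&\rho\le\rho_*\\[1mm]\dfrac{1+\rho}{\rho\,\bigl(1+\sqrt{1-\rho}\bigr)^2},&\rho>\rho_*.\end{cases} \tag{14}$$

*Corollary 1:* Let $\Theta\subset\mathbb R^N$ be any class, with minimax error $R(v)$, and let $U_1,\dots,U_M$ be orthogonal matrices. Suppose that $0<\epsilon\le1-\rho$ and $\log(2MN)\le c_\epsilon N$. One denoiser satisfies

$$\sup_{\theta\in\bigcup_mU_m\Theta}\mathrm E\|\hat\theta-\theta\|^2\le\kappa(\rho)\bigl(R(v+\epsilon)+\epsilon\bigr)+\epsilon \tag{15}$$

at every $v\le1$ for which $R(v+\epsilon)+\epsilon\le\rho v$.

The factor is sharp. The balls $\|\theta\|^2\le\rho+N^{-1/4}$ have $R(v)\le\rho v+o(1)$ on $[1-\rho,1]$. For $\kappa<\kappa(\rho)$, no denoisers have worst error at most $\kappa R(v)+o(1)$ on these balls at both ends of this interval.

*Proof:* All the classes $U_m\Theta$ have the same nondecreasing function $p(v)$ in Theorem 1, and $W(v,p(v))\le R(v+\epsilon)+\epsilon$. Let $V$ be the set of variances covered by (15). On $V$ we have $p(v)\le\rho\,(v+p(v))<\infty$, which implies $p(v)\le1/\epsilon$.

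It is enough to find, for each $T$, a gain with $\ell_v(\beta,T)\le\kappa(\rho)W(v,p(v))$ on

$$A=\{v\in V:v\le T\le v+p(v)\}.$$

Assume that $A$ is nonempty, and rescale so that $T=1$. Put $q=1-\inf A$. Every $v\in A$ satisfies $v\ge(1-\rho)(v+p(v))\ge1-\rho$, so $q\le\rho$. Since $p$ is nondecreasing and $p(v)\ge1-v$ on $A$, we also have $p(v)\ge q$ on $A$.

It therefore suffices that $\ell_v(\beta,1)\le\kappa W(v,q)$ on $[1-q,1]$. The left side is affine in $v$ and the right side is concave, so only the endpoints matter:

$$(\beta-q)^2\le(\kappa-1)q(1-q),\qquad\beta^2\le\frac{\kappa q}{1+q}. \tag{16}$$

For $q=0$, take $\beta=0$. For $q>0$, these inequalities are solvable exactly when $\kappa\ge1$ and

$$\sqrt{\frac{\kappa}{1+q}}+\sqrt{(\kappa-1)(1-q)}\ge\sqrt q. \tag{17}$$

A solution is then $\beta=\min\{q,\sqrt{\kappa q/(1+q)}\}$.

Condition (17) is most restrictive at $q=\rho$. There it holds with $\kappa=1$ exactly when $\rho(1+\rho)\le1$, that is, when $\rho\le\rho_*$. For larger $\rho$, put $\sigma=\sqrt{1-\rho}<\rho$. Then

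$$\kappa(\rho)-1=\frac{(\rho-\sigma)^2}{\rho(1+\sigma)^2},$$

and substitution gives equality in (17). Thus $\kappa(\rho)$ is the least feasible factor at $q=\rho$, and (15) follows from Theorem 1.

For sharpness, the ball has $R(v)\le W(v,\rho)+o(1)$ and contains both $\mathcal C_N(1-\rho,\rho)$ and $\mathcal C_N(1,0)$. By (13), any attainable $\kappa$ must make (16) solvable with $q=\rho$. ♢

The range on which nothing is lost consists of the noise levels at which optimal denoising gains at least $2.09$ dB. On this range the variance itself can remain unidentifiable, as the two codebooks show.

### B. Several Scale-Invariant Classes

Unions of subspaces, sparse vectors in any dictionary, and matrices of bounded rank are cones. For a cone, scaling gives $R_m(v)=r_mv$.

*Corollary 2:* Let $\Theta_1,\dots,\Theta_M$ be cones with $r_m\le1-\epsilon$, and let $\log(2MN)\le c_\epsilon N$. For each $\beta\in[0,1]$, one denoiser satisfies, for all $m$ and $v\le1$,

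$$\sup_{\theta\in\Theta_m}\mathrm E\|\hat\theta-\theta\|^2\le v\left(r_m+\frac{(\beta-r_m)^2}{1-r_m}\right)+\frac{2\epsilon}{1-r_m}. \tag{18}$$

Conversely, fix $r_1,\dots,r_M<1$. Targets $b_mv$ can be guaranteed asymptotically for all libraries with $\limsup_NR_{m,N}(v)\le r_mv$, whether or not they consist of cones, only if $b_m\ge r_m+(\beta-r_m)^2/(1-r_m)$ for one $\beta$ and all $m$.

*Proof:* Here $p_m(v)=(r_mv+\epsilon)/(1-r_m)\le1/\epsilon$. Apply Theorem 1 with constant gain, and use

$$\beta^2+(1-\beta)^2\frac{r}{1-r}=r+\frac{(\beta-r)^2}{1-r}.$$

For the converse, apply (11) with $T=1$ and $v=1-r_m$. ♢

Taking $\beta=r$ shows that a single cone with ratio $r$ bounded away from one, in an unknown basis, loses nothing even above $\rho_*$. In contrast, the curves alone never guarantee exact minimaxity for two different ratios at once.

### C. Relation to the Description Length

For $\rho\le\rho_*$, the gain in Corollary 1 is $\beta=1-a/T$, where $a=\inf A$. This is the Wiener gain for the smallest variance in the range that is consistent with $T$ and the class.

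The criterion of [1] leads to the same choice. At a candidate variance $v\le T$, the best value of (4) is $v(T-v)/T$. With this reconstruction error, the noiseless description length of [1], in nats, is

$$\tfrac12\log(2\pi v)+\tfrac12(1-v/T).$$

It increases on $(0,T]$, so minimizing it over the closure of $A$ selects $a$.

## VII. Unknown Noise Covariance

Theorem 2 concerns the worst library with given curves. We now allow an arbitrary target $B(\theta,\Sigma)\in[0,\infty]$ for each signal and covariance, which covers any particular library. As in [1], the target is a bound that must hold with a stated confidence.

### A. Reduction to $K+1$ Covariances

*Theorem 3:* Let $\mathcal S$ consist of $n$ covariance matrices $\Sigma\preceq I$ that lie in an affine space of dimension $K$, and let $0<s\le1$. Suppose that each nonempty $S\subset\mathcal S$ with $|S|\le K+1$ has a denoiser $\delta_S$ with the following property: for every $\Sigma\in S$ and every $\theta$, under noise covariance $\Sigma+sI$,

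$$\Pr\{\|\delta_S-\theta\|^2>B(\theta,\Sigma)\}\le\alpha.$$

Then one denoiser satisfies, for every $\Sigma\in\mathcal S$, every $\theta$, and every $0<\alpha'<1$,

$$\|\hat\theta-\theta\|\le\sqrt{B(\theta,\Sigma)}+4\sqrt{\frac{\log(2n^{K+1}/\alpha')}{sN}} \tag{19}$$

with probability at least $1-n^K\alpha-\alpha'$ under noise covariance $\Sigma$.

*Proof:* Form $y_1$ and all the vectors $y_\Gamma$, $\Gamma\in\mathcal S$, as in (5). Put

$$t_S=\delta_S(y_1),\qquad D_\Gamma=\max_{S\ni\Gamma}\|t_S-y_\Gamma\|^2.$$

We claim that there is a probability vector $(\lambda_S)$ such that

$$\sum_S\lambda_S\|t_S-y_\Gamma\|^2\le D_\Gamma\quad\text{for every }\Gamma\in\mathcal S. \tag{20}$$

By the minimax theorem for matrix games, it is enough to find, for each probability vector $\mu$ on $\mathcal S$, a set $S$ with $F_\mu(t_S)\le0$, where

$$F_\mu(t)=\sum_\Gamma\mu_\Gamma\bigl(\|t-y_\Gamma\|^2-D_\Gamma\bigr)=\|t\|^2-2\Bigl\langle t,\sum_\Gamma\mu_\Gamma y_\Gamma\Bigr\rangle+\sum_\Gamma\mu_\Gamma\bigl(\|y_\Gamma\|^2-D_\Gamma\bigr).$$

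Maximize the last sum over probability vectors $\mu'$ with $\sum\mu'_\Gamma\Gamma=\sum\mu_\Gamma\Gamma$. This linear program has at most $K+1$ independent equality constraints, so it has a solution whose support $S$ has at most $K+1$ elements. Since $y_\Gamma$ is affine in $\Gamma$, the middle term is unchanged. Hence $F_\mu(t_S)\le F_{\mu'}(t_S)\le0$, by the definition of $D_\Gamma$. This proves the claim.

Choose the solution of (20) with least Euclidean norm, and let $\hat\theta=\sum_S\lambda_St_S$.

Let $\Sigma$ be the true covariance, and put $e_S=\|t_S-\theta\|$. There are at most $n^{K+1}$ sets $S$, and at most $n^K$ of them contain $\Sigma$. Except with probability $n^K\alpha$, we have $e_S^2\le B:=B(\theta,\Sigma)$ for all $S\ni\Sigma$.

The noise $n_2$ is independent of all the $t_S$ and has covariance at most $(2/s)I$. Thus, except with probability $\alpha'$,

$$|\langle t_S-\theta,n_2\rangle|\le\tau e_S\quad\text{for all }S,\qquad\tau=2\sqrt{\frac{\log(2n^{K+1}/\alpha')}{sN}}.$$

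Put $e^2=\sum_S\lambda_Se_S^2$. Expanding (20) at $\Gamma=\Sigma$ and canceling $\|n_2\|^2$ gives $e^2-2\tau e\le B+2\tau\sqrt B$. Therefore $\|\hat\theta-\theta\|\le e\le\sqrt B+2\tau$. ♢

### B. Continuous Families

Suppose that $\mathcal S$ is infinite, with $sI\preceq\Sigma\preceq I$. Apply Theorem 3 to a maximal subset whose members are $s/(2\sqrt N)$ apart in operator norm. A volume comparison gives $n\le(5\sqrt N/s)^K$.

Each $\Sigma\in\mathcal S$ has a neighbor $\Sigma'$ in this subset for which the eigenvalues of $\Sigma'^{-1}\Sigma$ are $1+d_i$ with $|d_i|\le1/(2\sqrt N)$. Under $\Sigma'$, the likelihood ratio has second moment $\prod_i(1-d_i^2)^{-1/2}\le2$. By the Cauchy–Schwarz inequality, (19) holds under $\Sigma$ with $B(\theta,\Sigma')$ in place of $B(\theta,\Sigma)$, and with failure probability at most $\sqrt{2(n^K\alpha+\alpha')}$.

A denoiser that serves all of $\mathcal S$ serves each of its subsets. For fixed $K$ and failure probabilities smaller than every power of $N$, the reduction is therefore an equivalence, up to the stated margins. White noise has $K=1$, so pairs of variances decide the problem.

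### C. Necessity of $K+1$

Divide the coordinates into $K$ equal bands, and give $\mathbb R^K$ the norm $|h|^2=K^{-1}\sum_kh_k^2$. Let $v^0,\dots,v^K\in(0,1)^K$ be the vertices of a regular simplex with circumradius $d$. Any $K$ of them lie within a distance $d'<d$ of their centroid.

Let $\Sigma_i$ have variance $v^i_k$ in band $k$. Let $\Theta_i$ contain the signals whose mean square in each band $k$ is within $N^{-1/4}$ of $1-v_k^i$. Put $g_i=K^{-1}\sum_kv^i_k(1-v^i_k)$ and

$$B(\theta,\Sigma_i)=g_i+\tfrac12(d^2+d'^2)\quad\text{for }\theta\in\Theta_i,$$

with $B=\infty$ elsewhere.

Under covariance $\Sigma_i+sI$, multiplying band $k$ by $1-h_k\in[0,1]$ gives mean error at most $g_i+|h-v^i|^2+s+o(1)$ on $\Theta_i$. This error concentrates exponentially. For $s<(d^2-d'^2)/2$, any $K$ of the covariances can thus be served with exponentially small failure probability.

Under hypothesis $i$, now draw $\theta\sim\mathcal N(0,I-\Sigma_i)$, which lies in $\Theta_i$ with probability tending to one. For every $i$, the data has law $\mathcal N(0,I)$, and the Bayes error of any denoiser is

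$$g_i+\mathrm E\|\hat\theta-(I-\Sigma_i)y\|^2.$$

The average of the second term over $i$ is at least $d^2$. A denoiser meeting all $K+1$ targets up to $o(1)$, with probability tending to one, would contradict this after projection on the ball $\|x\|\le2$. Hence $K+1$ cannot be replaced by $K$ in Theorem 3.

## VIII. Conclusion

For white Gaussian noise of unknown variance, inequality (11) describes all asymptotic mean-square guarantees that follow from the known-variance error curves of a finite library. They are achieved by shrinking the data toward a center chosen by its data error. For one arbitrary class, nothing is lost up to the sharp ratio $(\sqrt5-1)/2$. For confidence bounds and $K$ noise parameters, the problem for each library reduces to its subproblems with $K+1$ covariances.

Theorems 1 and 2 have additive accuracy, so they are informative when the error is a nonvanishing fraction of the noise power. Their denoiser calls near-minimax denoisers for known variance and is efficient only when those are. No mean-square version of Theorem 3 is claimed.

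## Appendix A: Proof of Lemma 1

Let $0<a<b$ and $P_m(b)<p<\infty$. Choose a nonrandomized $\delta$ with error at most $W(b,p)$ on $\Theta_m$ at variance $b$. Put $g(x)=x-\delta(x)$ and $\bar g(y)=\mathrm E[g(y+n')\mid y]$, where $n'\sim\mathcal N(0,(b-a)I)$ is independent of $y$.

Fix $\theta\in\Theta_m$, let $y=\theta+w$ have noise variance $a$, and write $g=g(y+n')$. Define $d=\mathrm E\langle g,w+n'\rangle/b$. Conditioning on $w+n'$ gives

$$\mathrm E\langle\bar g,w\rangle=ad,\qquad\mathrm E\langle g-\bar g,n'\rangle=(b-a)d.$$

The second identity implies $\mathrm E\|g-\bar g\|^2\ge(b-a)d^2$. The error bound for $\delta$ reads $\mathrm E\|g\|^2\le2bd-b^2/(b+p)$. Therefore,

$$\mathrm E\|\bar g\|^2\le2bd-\frac{b^2}{b+p}-(b-a)d^2.$$

The error of $y-\gamma\bar g(y)$ is $a-2\gamma ad+\gamma^2\mathrm E\|\bar g\|^2$. Maximizing the resulting bound over $d$ gives

$$a-\frac{\gamma^2b^2}{b+p}+\frac{(\gamma b-a)^2}{b-a}.$$

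The choice $\gamma b=a(b+p)/(a+p)$ does not depend on $\theta$ and makes this equal to $W(a,p)$. Hence $P_m(a)\le p$. ♢

## Appendix B: Proof of Lemma 2

We use the two-set form of Borell's reverse hypercontractive inequality [14], [15]. If $X$ and $Y$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, $0\le\varrho<1$, then for measurable sets $A$ and $G$,

$$\Pr\{X\in A,\,Y\in G\}\ge\bigl(\Pr\{X\in A\}\Pr\{Y\in G\}\bigr)^{1/(1-\varrho)}. \tag{21}$$

Choose a grid point $u\in[v+s,\,v+s+s/N]$, and put $b=u+\xi$. Then $b\le v+s+2\xi\le v+\epsilon$. By Lemma 1,

$$R_m(b)\le W(b,P)\le W(v+s,P)+2\xi.$$

The density of $\mathcal N(\theta,(v+s)I)$ is at most $(1+1/N)^{N/2}\le2$ times that of $\mathcal N(\theta,uI)$. It therefore suffices to bound the failure probability by $2/N$ when $y_1$ has the latter law.

Let $G=\{x:\|\delta_{m,u}(x)-\theta\|^2\le R_m(b)+2\xi\}$. By Markov's inequality, $y_1+\sqrt\xi z_1$ lies in $G$ with probability at least $\xi/3$. Its correlation with $y_1$ is $\varrho=\sqrt{u/b}$, and $1-\varrho\ge\xi/5$.

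Put $q=(\xi/(3N))^{5/\xi}$. Let $A$ be the set of values of $y_1$ for which the conditional probability of reaching $G$ is at most $q$. By (21),

$$q\ge\bigl(\Pr\{y_1\in A\}\,\xi/3\bigr)^{5/\xi},$$

so $\Pr\{y_1\in A\}\le1/N$. Outside $A$, all $\lceil N/q\rceil$ trials miss $G$ with probability at most $e^{-N}\le1/N$. ♢

## Appendix C: Proof of Lemma 3

Put $v_1=v+s$ and $\tau=\sqrt{\log(2JN)/N}$. Implied constants depend only on $\epsilon$. For fixed $\xi$, a small $c_\epsilon$ makes $\tau$ as small as desired and ensures that $s/N\le\xi$.

The subspaces $V_j=\operatorname{span}(n_1,t_j-\theta)$ have dimension at most two and are independent of $n_2$. Gaussian tail bounds and Lemma 2 show that, with probability $1-O(1/N)$, (7) holds for some $j$ and

$$\|w\|^2=v+O(\tau),\qquad\|n_1\|^2=v_1+O(\tau),\qquad\langle w,z\rangle=O(\tau),$$

$$\langle f,n_2\rangle=O(\tau\|f\|)\quad\text{for all }j\text{ and all }f\in V_j.$$

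We work on this event. Whenever $c_j$ exists, $f_j=c_j-\theta$ lies in $V_j$. Also, $\langle f_j,z\rangle=\langle w,z\rangle$ because $c_j\in H$. The identities

$$w=n_2+vz/\sqrt s,\qquad n_1=n_2+v_1z/\sqrt s$$

then give

$$|\langle f_j,w\rangle|+|\langle f_j,n_1\rangle|=O\bigl(\tau(1+\|f_j\|)\bigr), \tag{22}$$

$$\|y-c_j\|^2=\|w\|^2+\|f_j\|^2+O\bigl(\tau(1+\|f_j\|)\bigr). \tag{23}$$

Take $j$ satisfying (7). Since $v_1\ge\epsilon/2$ and $P\le1/\epsilon$, the ratio

$$\frac{\|t_j-\theta\|^2}{\|n_1\|^2}\le\frac{P}{v_1+P}+O(\xi+\tau) \tag{24}$$

is bounded away from one for small $\xi$ and $\tau$. In particular, $t_j\ne y_1$.

Let $\varphi\in[0,\pi/2]$ be the angle between $n_1$ and the line through $y_1$ and $t_j$. The distance from $\theta$ to this line is $\|n_1\|\sin\varphi$, so (24) also bounds $\sin^2\varphi$. For a suitably oriented unit vector $e$ along the line,

$$\frac{v_1}{\sqrt s}\langle e,z\rangle=\|n_1\|\cos\varphi-O(\tau)>0.$$

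Thus $c_j$ exists.

Let $h$ be the signed component of $f_j$ along $n_1$. Its orthogonal component has length $\bigl|\|n_1\|-h\bigr|\tan\varphi$, so

$$\|f_j\|\le\|n_1\|\tan\varphi+|h|(1+\tan\varphi).$$

By (22), $h=O(\tau(1+\|f_j\|))$. Consequently,

$$\|f_j\|^2\le v_1\tan^2\varphi+O(\tau)\le P+O(\xi+\tau).$$

The center has no larger data error than $c_j$. By (23), it first follows that $\|c-\theta\|=O(1)$, and then that $\|c-\theta\|^2\le P+O(\xi+\tau)$. By (22), $\langle c-\theta,w\rangle=O(\tau)$. Choosing $\xi$ and then $c_\epsilon$ small proves (8). ♢

## Appendix D: Proof of Lemma 4

For $p=0$, take $\{0\}$. For $p>0$, it suffices to treat large $N$. Put $I(v)=\frac12\log(1+p/v)$, and draw $L=\lceil\exp(NI(a)+2N^{2/3})\rceil$ independent codewords $\theta_j\sim\mathcal N(0,pI)$.

Let $\phi_v$ be the density of $\mathcal N(0,vI)$, and put $\Lambda_v(\theta,y)=\phi_v(y-\theta)/\phi_{v+p}(y)$. For a Gaussian codeword and its noisy version at variance $v$, $\log\Lambda_v$ has mean $NI(v)$ and variance $Np/(p+v)\le N$. It is therefore within $N^{2/3}$ of its mean with probability at least $1-N^{-1/3}$.

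*Decoding.* At variance $a_N=a-N^{-1/4}$, output the first codeword with $\log\Lambda_{a_N}>\log L+N^{2/3}$, or zero if there is none. The true codeword passes with probability tending to one, since $N(I(a_N)-I(a))$ has order $N^{3/4}$. By Markov's inequality, some other codeword passes with probability at most $e^{-N^{2/3}}$. The expected average decoding error thus tends to zero.

*Covering.* Put $F(\theta)=(1,\theta)$, with $\|F\|^2=1+\|\theta\|^2$. For a Gaussian codeword independent of $y'$, the conditional mean of $F(\theta)\Lambda_a(\theta,y')$ given $y'$ is $(1,py'/T)$. Define

$$D=\mathrm E_{y'}\Bigl\|\frac1L\sum_jF(\theta_j)\Lambda_a(\theta_j,y')-(1,py'/T)\Bigr\|.$$

Split each term according to whether $\log\Lambda_a\le NI(a)+N^{2/3}$. Bound the truncated part by its variance and the remainder by the Cauchy–Schwarz inequality. This gives

$$\mathrm ED\le\sqrt{(1+p)e^{-N^{2/3}}}+2\sqrt{(1+p)N^{-1/3}}\to0.$$

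*Expurgation.* By Markov's inequality, we can fix codebooks for which $D$, the average decoding error, and the fraction of codewords violating 1) all tend to zero, while the average of $\|\theta_j\|^2$ stays bounded. Delete the codewords that violate 1) or whose decoding error exceeds the square root of the average. This removes a vanishing fraction. Since $\mathrm E_{y'}\Lambda_a(\theta_j,y')=1$, the Cauchy–Schwarz inequality shows that $D$ still tends to zero for the remaining set.

This set is bounded, and its maximal decoding error at variance $a_N$ tends to zero. Adding noise extends this to each $v<a$, which proves 2). Finally, $D\to0$ gives the first two terms of (12), and 1) gives the third. ♢
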